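# A Short Proof of Logarithmic Efficiency for Sequential Importance Sampling and Resampling in Asymptotically Homogeneous Credit Portfolios

Claude

*Autonomous unpublished manuscript*

We give an elementary proof of the theorem of Deng, Giesecke, and Lai (2012) that their resampling estimator of large-loss probabilities is logarithmically efficient when the portfolio default rate is asymptotically constant. The proof consists of one induction and a comparison with a Poisson process. The number of particles may tend to infinity arbitrarily slowly if consecutive default rates differ by $o(1/T)$, where $T$ is the horizon; the original proof uses a stronger form of this property. Without it, a sufficiently large subexponential number of particles is enough, and an example shows that arbitrarily slow growth is not.

*Subject classifications:* rare-event simulation; sequential Monte Carlo; portfolio credit risk.

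## 1. Introduction

Large losses in a credit portfolio are too rare to be estimated well by direct simulation. Sequential importance sampling and resampling (SISR) deals with this by simulating $m$ default histories together and repeatedly replicating the promising ones. Deng, Giesecke, and Lai (2012), henceforth DGL, designed resampling weights for this purpose. Their Theorem 1 asserts that the resulting estimator is logarithmically efficient.

Their proof adapts an argument of Chan and Lai (2011). It writes the error as a sum of martingale differences grouped by ancestral origin. Sampling and resampling terms are treated separately, the latter through negative correlation. A large deviations estimate for the conditional probability of the rare event is needed at every stage, and for this DGL appeal to saddlepoint approximations for Markov random walks (Chan and Lai 2003). A final induction bounds the second moment of the product of the average weights.

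This paper shows that a stronger version of that final induction makes the other steps unnecessary. We bound the variance simultaneously for all test functions lying below a given supermartingale. Conditional expectation preserves this class, so the induction step is the law of total variance. The rare event then enters only through a pathwise inequality at the last stage and a Poisson lower bound on its probability. No result about particle systems or large deviations is used.

The proof also clarifies how $m$ must grow. Under the relations between default rates that DGL use, any $m\to\infty$ works. If one assumes only that the total default rate is asymptotically constant, efficiency holds above an explicit subexponential threshold, and it can fail for smaller $m$.

Several ingredients have precedents. Unbiasedness by successive conditioning is standard (Del Moral 2004). Cérou et al. (2011) obtain nonasymptotic variance bounds from an expansion over coalescence times, and Whiteley et al. (2012) combine that expansion with domination by a drift function. Closest to our induction is a recursion of Whiteley et al. (2016), which gives a bound of the form $(1+C/m)^k-1$ under a mixing condition that we do not need. Our supermartingale plays a role similar to that of the subsolutions of Dean and Dupuis (2009). It is built from the exponential tilt that motivates DGL's weights.

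Section 2 sets up the model. Section 3 recalls the estimator and bounds its variance. Section 4 proves the efficiency theorem, and §5 concludes. The appendix contains the counterexample, which is not needed for the theorem.

## 2. Portfolio Default Model

The default indicators of $n$ firms form a continuous-time Markov chain $M$ on $\{0,1\}^n$, started at $0$. In state $B$ at time $t$, firm $i$ defaults at rate $\pi^i(t,B)$, which is zero if $B^i=1$. DGL derive this chain from a general intensity model, but their algorithm and theorem concern only $M$.

Write $|B|$ for the number of defaults in $B$, and $\Lambda(t,B)=\sum_i\pi^i(t,B)$ for the total rate. Let $T_k$ be the time of the $k$th default, with $T_0=0$, and put

$$\xi_k=T_k-T_{k-1},\qquad Y_k=(T_k,M_{T_k}),\qquad \mathbf Y_k=(Y_0,\dots,Y_k),\qquad \pi_k=\Lambda(Y_k).$$

A path with $T_k=\infty$ is frozen from then on. For $t\ge T_{k-1}$,

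$$\mathbb P(T_k>t\mid \mathbf Y_{k-1})=\exp\Big(-\int_{T_{k-1}}^t\Lambda(s,M_{T_{k-1}})\,ds\Big).\tag{1}$$

Given a horizon $T$ and an integer $1\le x<n$, we wish to estimate the probability of exactly $x$ defaults by time $T$. This is

$$\alpha=\mathbb P(A),\qquad A=\{T_x<T<T_{x+1}\}.$$

We regard the indicator $I(A)$ as a function of $\mathbf Y_K$, where $K=x+1$.

## 3. Sequential Importance Sampling and Resampling

### 3.1. Algorithm

We describe Algorithm 1 of DGL with sampling measure $\mathbb P$, which is the case treated in their theorem. Let $w_0=1$, and let $w_k=w_k(\mathbf Y_k)\ge0$ be weight functions for $1\le k\le x$. Stage $k$ consists of $m$ paths, or particles, $X_k^1,\dots,X_k^m$, each with $k$ steps. Initially $X_0^r=Y_0$. Put

$$\bar w_k=\frac1m\sum_{r=1}^m w_k(X_k^r),\qquad W_k=\prod_{j=1}^k w_j,\qquad \bar W_k=\prod_{j=1}^k\bar w_j,$$

where empty products equal $1$.

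Given the history $\mathcal F_k$ of stages $0,\dots,k$, the particles of stage $k+1$ are independent and identically distributed. Each one selects the parent $X_k^r$ with probability $w_k(X_k^r)/(m\bar w_k)$ and extends it by one step of $Y$. For a function $f$ of $\mathbf Y_k$, define

$$\mu_k(f)=\frac{\bar W_{k-1}}m\sum_{r=1}^m\frac{f(X_k^r)}{W_{k-1}(X_k^r)}.\tag{2}$$

The denominators are positive, because a path of weight zero is never selected. If all weights at some stage vanish, the algorithm stops, and all later $\mu_k$ and $\bar W_k$ are zero. In every case $\mu_k(W_k)=\bar W_k$. The SISR estimator is

$$\hat\alpha=\mu_K(I(A)).$$

### 3.2. Variance Bound

**Lemma 1.** *Let $H_k=H_k(\mathbf Y_k)$, $0\le k\le x$, be a nonnegative supermartingale with $H_0=1$. Suppose there are constants $c,\rho\ge1$ and $a_0,\dots,a_x,D>0$ such that*

$$H_k\le cH_{k-1}\quad(1\le k\le x),\qquad H_k\le a_kW_k\le\rho H_k\quad(0\le k\le x),\qquad I(A)\le DH_x.$$

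*Then, for every $m\ge1$, we have $\mathbb E\hat\alpha=\alpha$ and*

$$\operatorname{Var}(\hat\alpha)\le D^2\big[(1+c\rho/m)^K-1\big].\tag{3}$$

*Proof.* Set $H_K=H_x$ and $v_k=(1+c\rho/m)^k-1$. We prove by induction on $k\le K$ that

$$\mathbb E\mu_k(f)=\mathbb Ef(\mathbf Y_k)\quad\text{and}\quad\operatorname{Var}\mu_k(f)\le v_k\qquad\text{whenever }0\le f\le H_k.\tag{4}$$

The lemma is the case $k=K$, $f=I(A)/D$. The case $k=0$ is trivial.

Let $0\le f\le H_{k+1}$ and put $h=\mathbb E(f\mid\mathbf Y_k)$, so that $0\le h\le H_k\le a_kW_k$. Given $\mathcal F_k$, the variable $\mu_{k+1}(f)$ is the average of $m$ independent copies of $Z=\bar W_k\,(f/W_k)(X_{k+1}^1)$. Since $h$ vanishes wherever $W_k$ does, summing over the choice of parent gives

$$\mathbb E(Z\mid\mathcal F_k)=\sum_{r:\,w_k(X_k^r)>0}\frac{w_k(X_k^r)}{m\bar w_k}\cdot\frac{\bar W_k\,h(X_k^r)}{W_k(X_k^r)}=\mu_k(h)\le\mu_k(H_k).$$

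Since $f\le cH_k\le ca_kW_k$, we also have

$$0\le Z\le ca_k\bar W_k=c\,\mu_k(a_kW_k)\le c\rho\,\mu_k(H_k).$$

Multiplying the two bounds shows that $\mathbb E(Z^2\mid\mathcal F_k)\le c\rho\,\mu_k(H_k)^2$. Thus $\mu_{k+1}(f)$ has conditional mean $\mu_k(h)$ and conditional variance at most $(c\rho/m)\mu_k(H_k)^2$. This remains true when $\bar W_k=0$, as all these quantities then vanish.

Now apply (4) to $h$ and to $H_k$, and recall that $\mathbb EH_k\le1$. We obtain $\mathbb E\mu_{k+1}(f)=\mathbb Eh=\mathbb Ef$ and

$$\operatorname{Var}\mu_{k+1}(f)\le\operatorname{Var}\mu_k(h)+\frac{c\rho}m\,\mathbb E\big[\mu_k(H_k)^2\big]\le v_k+\frac{c\rho}m(v_k+1)=v_{k+1}.\qquad\square$$

## 4. Efficiency Analysis

Let $\nu=x/T$. For sampling under $\mathbb P$, the weights in DGL's equation (14) are

$$w_k=\frac1{\pi_{k-1}}\Big(\frac{\pi_k}{\pi_{k-1}}\Big)^{x-k}\exp\{(\pi_k-\nu)\xi_k+(\pi_{k-1}-\pi_k)T\}\quad\text{if }T_k<T,\tag{5}$$

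and $w_k=0$ otherwise. The model and the numbers $x$, $T$, and $m$ now depend on $n$. *Logarithmic efficiency* means that

$$m\operatorname{Var}(\hat\alpha)\le\alpha^{2+o(1)}\qquad\text{as }n\to\infty.\tag{6}$$

Some condition on $m$ is needed, since $m=1$ gives direct simulation. As in DGL's appendix and in Chan and Lai (2011, equation (3.6)), $m$ tends to infinity.

### 4.1. Rare-Event Regime and Result

**Assumption 1.** *There are constants $0<c_1<c_2$ and numbers $\pi^*=\pi^*(n)$ with $c_1\le n\pi^*\le c_2$, such that $\Lambda(t,B)/(n\pi^*)\to1$ uniformly over $t\le T$ and $|B|\le x$.*

**Assumption 2.** *We have $x\to\infty$, $x/n\to0$, and $T/x\to b\in(0,1/c_2)$.*

Assumption 2 is that of DGL. They state their Assumption 1 firm by firm: a surviving firm has rate $\pi^*+\delta_i(t,B)$, with $\delta_i$ uniformly negligible. Ours retains only the consequence for the total rate. Because $x=o(n)$, it holds whenever $\max_i|\delta_i|=o(1/n)$ uniformly.

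The inequality bounding $\delta_i$ is incomplete in the copy of DGL available to us. In their display (21), they draw from it both $\pi_{k-1}/(n\pi^*)\to1$ and $(\pi_{k-1}-\pi_k)T=O(x/n)$. The second relation does not follow from $\max_i|\delta_i|=o(1/n)$ alone, so we treat the problem both with and without it. We need it only in the weaker form

$$T|\pi_k-\pi_{k-1}|\le d_n\ \text{ on }\{T_k<T\},\quad 1\le k\le x,\qquad\text{for constants }d_n\to0.\tag{7}$$

For example, (7) holds if $\sum_i|\delta_i|=o(1/x)$ uniformly.

Define $\lambda$ and $\varepsilon$ by letting $\lambda$ be the supremum, and $\lambda e^{-\varepsilon}$ the infimum, of $\Lambda(t,B)$ over $t\le T$ and $|B|\le x$. Assumption 1 gives $\lambda\sim n\pi^*$ and $\varepsilon\to0$.

**Theorem 1.** *Under Assumptions 1 and 2, the SISR estimator with weights (5) is logarithmically efficient in each of the following cases:*

*(a) condition (7) holds, and $m\to\infty$ at any rate;*

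*(b) $m/e^{6\varepsilon x}\to\infty$.*

Part (a) is DGL's theorem in the regime described by their display (21). Part (b) requires nothing of the model beyond Assumptions 1 and 2, and its threshold $e^{6\varepsilon x}=e^{o(x)}$ is subexponential.

### 4.2. Proof of Logarithmic Efficiency

Put $c=\nu/\lambda$. The limit points of $c$ lie in $[1/(bc_2),1/(bc_1)]\subset(1,\infty)$. We take $n$ large enough that $c>1$, that is, $\lambda T<x$.

*Comparison with a Poisson process.* Define

$$R_k=c^ke^{-(\nu-\lambda)T_k}I(T_k<T),\qquad D_0=c^{-x}e^{x-\lambda T}.$$

Then $R_0=1$, $R_k\le cR_{k-1}$, and $I(A)\le D_0R_x$.

Let $\zeta$ equal $\xi_k$ if $T_k<T$, and $\infty$ otherwise. By (1), $\zeta$ is stochastically larger, given $\mathbf Y_{k-1}$, than an exponential variable of rate $\lambda$. Hence

$$\mathbb E(R_k\mid\mathbf Y_{k-1})=cR_{k-1}\,\mathbb E\big(e^{-(\nu-\lambda)\zeta}\mid\mathbf Y_{k-1}\big)\le cR_{k-1}\frac\lambda\nu=R_{k-1}.$$

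So $R$ is a supermartingale. In particular, for some constant $\kappa>0$ and all large $n$,

$$\alpha\le D_0=e^{-x(\log c-1+1/c)}\le e^{-\kappa x}.\tag{8}$$

Again by (1), the conditional density of $T_k$ at $t\in(T_{k-1},T)$ is at least $\lambda e^{-\varepsilon}e^{-\lambda(t-T_{k-1})}$. The conditional probability of no default in $(T_x,T]$ is at least $e^{-\lambda(T-T_x)}$. These bounds do not depend on which firms have defaulted. Multiplying them and integrating over $0<t_1<\dots<t_x<T$, we get from Stirling's formula that

$$\alpha\ge(\lambda e^{-\varepsilon})^xe^{-\lambda T}\frac{T^x}{x!}=D_0\,e^{-\varepsilon x}\frac{(x/e)^x}{x!}=D_0\,e^{-o(x)}.\tag{9}$$

*Comparison of the weights with $R$.* On $\{T_k<T\}$, formula (5) reads $\nu w_k=g_kR_k/R_{k-1}$, where

$$g_k=\frac\lambda{\pi_{k-1}}\Big(\frac{\pi_k}{\pi_{k-1}}\Big)^{x-k}\exp\{(\pi_k-\lambda)\xi_k+(\pi_{k-1}-\pi_k)T\}.$$

These factors telescope:

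$$g_1\cdots g_k=\frac{\lambda^k\pi_k^{x-k}}{\pi_0^x}\exp\Big\{\sum_{j=1}^k(\pi_j-\lambda)\xi_j+(\pi_0-\pi_k)T\Big\}.$$

The fraction is a product of $x$ ratios, each in $[e^{-\varepsilon},e^{\varepsilon}]$. The sum and the last term of the exponent are each at most $\varepsilon\lambda T\le\varepsilon x$ in absolute value. Since $W_k=R_k=0$ when $T_k\ge T$, we have on every path

$$e^{-3\varepsilon x}R_k\le\nu^kW_k\le e^{3\varepsilon x}R_k,\qquad 0\le k\le x.\tag{10}$$

*Application of Lemma 1.* In case (b), inequality (10) lets us take

$$H_k=R_k,\qquad a_k=\nu^ke^{3\varepsilon x},\qquad \rho=e^{6\varepsilon x},\qquad D=D_0.$$

In case (a), we use $\pi_k\le\lambda$, $\log u\le u-1$, and (7) to obtain

$$\log g_k\le\varepsilon+\Big(\frac x{\pi_{k-1}}+T\Big)|\pi_k-\pi_{k-1}|\le\varepsilon+(ce^\varepsilon+1)d_n=:\gamma,$$

and $\gamma\to0$. Put $H_k=(\nu e^{-\gamma})^kW_k$. This process vanishes exactly when $R$ does, and its successive ratios are at most those of $R$. It is therefore a supermartingale with $H_k\le cH_{k-1}$. By (10), we may take

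$$a_k=(\nu e^{-\gamma})^k,\qquad\rho=1,\qquad D=D_0e^{(\gamma+3\varepsilon)x}.$$

In both cases $\rho=e^{o(x)}$ and $c\rho/m\to0$, while (9) gives $D\le\alpha e^{o(x)}$. Using $(1+u)^K-1\le Kue^{Ku}$ in (3), we conclude that

$$m\operatorname{Var}(\hat\alpha)\le D^2c\rho K\,e^{c\rho K/m}\le\alpha^2e^{o(x)}.$$

By (8), the last expression is $\alpha^{2+o(1)}$. This proves Theorem 1. $\square$

### 4.3. Discussion

The two cases arise only because of the factors $g_k$. For the plain exponential weights $w_k=ce^{-(\nu-\lambda)\xi_k}I(T_k<T)$, we have $W_k=R_k$. Lemma 1 with $\rho=1$ then gives efficiency for every $m\to\infty$ under Assumptions 1 and 2 alone.

The weights (5) raise a ratio of rates to a power of order $x$. A vanishing difference between two rates can then dominate the resampling step. The next result shows that this actually happens.

**Proposition 1.** *Let $x\to\infty$ through multiples of $4$, with $x=o(n)$ and $T=x/4$. Let $\varepsilon\to0$ with $\varepsilon x\to\infty$. There is a model with this value of $\varepsilon$ that satisfies Assumptions 1 and 2, has $\max_i|\delta_i|=o(1/n)$ uniformly, and for which the weights (5) give*

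$$\operatorname{Var}(\hat\alpha)\to\infty\qquad\text{whenever }2\le m\le e^{\varepsilon x/40}.$$

Thus, if DGL's assumption is read as requiring only $\max_i|\delta_i|=o(1/n)$, then (6) is false for arbitrary $m\to\infty$. With $x\sim\sqrt n$ and $\varepsilon=x^{-1/2}$, it fails for every $m$ that is polynomial in $n$. Under that reading, Theorem 1(b) gives the correct worst-case order $\varepsilon x$ for $\log m$.

## 5. Conclusion

The logarithmic efficiency of the DGL estimator follows from a variance bound for functions dominated by a supermartingale, together with a Poisson comparison. Under Assumptions 1 and 2, any diverging number of particles suffices when (7) holds, and a large enough subexponential number suffices in general. Lemma 1 uses no feature of the credit model, so it applies to other rare events whose indicators admit a suitable supermartingale bound.

## Appendix

We prove Proposition 1. The calculation follows two lines of descent, in the spirit of the second-moment expansion of Cérou et al. (2011).

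*The model.* Divide the firms into two groups, of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Call a state even or odd according to the number of defaults in the first group. For $|B|\le x$, let the total rate be $1$ in even states and $e^{-\varepsilon}$ in odd states. Give half of this rate to each group, shared equally among its survivors. For $|B|>x$, give every survivor rate $1/n$.

All survivors have rate $(1+o(1))/n$, uniformly. The assumptions hold with $\pi^*=1/n$, $c_1=1/2$, $c_2=2$, and $b=1/4$. At each of the first $x$ defaults, the new parity is a fair coin toss, independent of the past and of the waiting time.

*A lower bound on the second moment.* Let $S$ be the set of the $x/4$ odd integers in $[1,x/2]$. Put $j(k)=2$ for $k\in S$ and $j(k)=1$ otherwise. Consider the event that, for every $1\le k\le x$, particles $1$ and $2$ of stage $k+1$ select the parents with indices $1$ and $j(k)$, respectively. Given $\mathcal F_k$, these two selections have probability

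$$\frac{w_k(X_k^1)\,w_k(X_k^{j(k)})}{(m\bar w_k)^2}.\tag{11}$$

On this event, if $X_K^1\in A$, keeping only the first term of (2) gives

$$\hat\alpha^2\ge m^{-2}\prod_{k=1}^x\Big(\frac{\bar w_k}{w_k(X_k^1)}\Big)^2.\tag{12}$$

Write the law of the particle system as the product of its selection and extension kernels, and integrate (12) over the event. The averages $\bar w_k$ cancel against those in (11). The remaining integrand involves only the path of particle $1$ and, for $k\in S$, the last step of $X_k^2$. All other kernels integrate to one.

For $k\in S$ we have $k-1\notin S$, so $X_k^1$ and $X_k^2$ extend the same path. Therefore

$$\mathbb E\hat\alpha^2\ge m^{-2x-2}\,\mathbb E\Big[\prod_{k\in S}\frac{w_k(\mathbf Y_{k-1},Y_k')}{w_k(\mathbf Y_{k-1},Y_k)}\,;\,A\Big].\tag{13}$$

Here $Y$ is the original chain. Given $Y$, the $Y_k'$ are independent draws from the transition laws at $Y_{k-1}$. Denote their waiting times by $\xi_k'$.

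*Evaluation.* Restrict (13) to the event that

- $1/8<\xi_k<1/4$ for all $k\le x$, and $T_{x+1}>T$;
- for all $k\in S$, the state of $Y_k$ is odd, the state of $Y_k'$ is even, and $\xi_k'<1/8$.

This event is contained in $A$. For large $n$, all the total rates involved lie in $[1/2,1]$. Each of the draws $Y_1,\dots,Y_x$ and $Y_k'$, $k\in S$, thus meets its requirement with conditional probability bounded below by a positive absolute constant. The requirement $T_{x+1}>T$ has conditional probability at least $e^{-T}$. The event therefore has probability at least $e^{-Cx}$ for an absolute constant $C$.

On this event, (5) with $\nu=4$ shows that each ratio in (13) equals

$$\exp\{\varepsilon(x-k)-(1-e^{-\varepsilon})T+(4-e^{-\varepsilon})\xi_k-3\xi_k'\}\ge e^{\varepsilon(x-k-T)}\ge e^{\varepsilon x/4}.$$

Since $\log m\le\varepsilon x/40$ and $\varepsilon x\to\infty$, it follows that

$$\log\mathbb E\hat\alpha^2\ge\frac{\varepsilon x^2}{16}-(2x+2)\log m-Cx\ge\frac{\varepsilon x^2}{80}-O(x)\to\infty.$$

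Lemma 1, applied with $H=R$, gives $\mathbb E\hat\alpha=\alpha\le1$. Hence $\operatorname{Var}(\hat\alpha)\to\infty$. $\square$
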